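# Conductance Estimation in Digraphs: Boundary Entropy, Multilevel Rounding and Graded Local Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Directed Simple Iterative (**DSI**) algorithm of Shao, Yang and Ye seeks a cut whose digraph conductance cannot be lowered by moving one vertex. Such a cut can be arbitrarily worse than a cut two moves away. We keep the analytically solvable Dinkelbach step of **DSI**, change the subgradient selection, and compare the limit with every cut of the digraph. The limit is a binary local optimum, and it is within a factor $1+O(\sqrt{\log h})$ of every cut at Hamming distance $h$. It is also within a factor $O(\sqrt{1+H})$ of the global optimum, where $H\le\log n$ is the entropy of the distribution of the optimal cut's weight over its endpoints. This refines the $O(\sqrt{\log n})$ approximation for digraphs, and the factor can be constant even when the optimal cut touches every vertex. The main tool is a rounding procedure that charges each arc according to its own rank.

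## 1. Introduction

Conductance measures how well a bipartition isolates a community in a network. In a directed network, a group may receive many links and return few, so the two directions across a cut must be counted separately.

Let $G=(V,A)$ be a loopless digraph with $n\ge2$ vertices and positive arc weights $w_e$. We assume that $G$ is strongly connected, since otherwise its strong components give a cut of conductance zero. Let $d_i$ be the total weight of the arcs incident to $i$, and let $\mathrm{Vol}(T)=\sum_{i\in T}d_i$. Write $\partial^+T$ for the set of arcs leaving $T$ and $\mathrm{cut}^+(T)$ for their weight. With $b(T)=\min\{\mathrm{Vol}(T),\mathrm{Vol}(\bar T)\}$, define
$$\varphi^+(T)=\frac{\mathrm{cut}^+(T)}{b(T)},\qquad \varphi_D(T)=\min\{\varphi^+(T),\varphi^+(\bar T)\},\qquad \varphi_D(G)=\min_{\emptyset\ne T\subsetneq V}\varphi_D(T).$$
Throughout, $\log$ has base 2.

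Shao, Yang and Ye [1] used the Lovász extension to express $\varphi_D(G)$ as the minimum, over nonconstant $x$, of
$$r(x)=\frac{\mathrm{Vol}(V)\|x\|_\infty-I^+(x)-J(x)}{2N(x)},\tag{1.1}$$
where
$$I^+(x)=\sum_{i\to j}w_{ij}|x_i+x_j|,\quad J(x)=\Big|\sum_{i\to j}w_{ij}(x_i-x_j)\Big|,\quad N(x)=\min_c\sum_id_i|x_i-c|.$$
If $x$ is the $\pm1$ vector of a set $S$, then $r(x)=\varphi_D(S)$. Their convergence theorem [1, Theorem 3.5] asserts that **DSI** ends in the set $C_r$ of vectors that no single sign change improves. It gives no comparison with other cuts. The assertion also needs a repair when the sign change reverses the lighter direction of the cut (see Section 4).

Global guarantees have come from relaxations. Agarwal, Charikar, Makarychev and Makarychev [2] extended the $O(\sqrt{\log n})$ approximation of Arora, Rao and Vazirani [3] to digraphs. Lau, Tung and Wang [4] find a cut of conductance $O(\sqrt{\varphi\log(1/\varphi)})$, where $\varphi=\varphi_D(G)$. For unweighted undirected graphs whose sparsest cut has $k$ edges, Anand, Lee, Li and Saranurak [5] obtain the ratio $O(\log k)$. For balanced separators, $O(\sqrt{\log k})$ is known in graphs [6] and digraphs [7]. However, bounds in terms of $n$ or $k$ do not distinguish the few vertices that carry most of a cut from the many that carry almost none of it.

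We therefore give each arc of a cut its own rank. Fix a circulation $f$ with $0\le f_e\le w_e$, so that inflow equals outflow at every vertex. One may take $f=0$, or $f_{ij}=\min\{w_{ij},w_{ji}\}$, or $f=w$ if $G$ is Eulerian. For $e=i\to j$, let $\lambda_e=\min\{f(\partial^+U):i\in U,\ j\notin U\}$. Given a set $T$ and a bijection $\sigma:V\to\{1,\dots,n\}$, the *rank* of $e=i\to j\in\partial^+T$ is
$$\mathrm{rk}(e)=\min\{\sigma(i),\ \sigma(j),\ \mathrm{cut}^+(T)/\lambda_e\}\ge1,$$
where the last term is $+\infty$ if $\lambda_e=0$. Put
$$\kappa_h(T)=\min_\sigma\sum_{e\in\partial^+T}\frac{w_e}{\mathrm{cut}^+(T)}\sqrt{\log\min\{h,\,1+\mathrm{rk}(e)\}}.\tag{1.2}$$
Thus $\kappa_1=0$, and $1\le\kappa_h\le\sqrt{\log h}$ for $h\ge2$.

Our main result (Theorem 3.2) is that a modified **DSI** iteration ends at the $\pm1$ vector $x^*$ of a set $S$ such that, for every other bipartition $(T,\bar T)$,
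$$r(x^*)\le\big(1+C\,\theta\,\kappa_h(T)\big)\,\varphi^+(T).\tag{1.3}$$
Here $C$ is an absolute constant, and
$$h=\min\{|T\triangle S|,|\bar T\triangle S|\},\qquad \theta=\min\{1,\ b(T\triangle S)/b(S)\}.$$
The case $h=1$ is the conclusion $x^*\in C_r$ of [1]. Taking $T$ optimal gives the entropy bound of the abstract. For undirected graphs it also gives the ratio $O(\sqrt{\log(1+\mathrm{cut}(T)/\lambda)})$, where $\lambda$ is the minimum cut value.

Several ingredients come from earlier work.

- The directed distance is from [2], and the spreading constraint is modeled on [8]. Sweeps tilted by a potential appear in [4].
- Lemma 2.2 is the separation argument of [3], proved by the variance method in [9]. That this argument can be localized is due to Chang, Naor and Ren [10].
- Rank-dependent distortion was studied for metric embeddings in [11], and the parameter $\mathrm{cut}/\lambda$ for detection sets in [12].
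- The factor $\theta$ comes from the flow step of Andersen and Lang [13].

The new ingredients are the ranked relaxation and its multilevel rounding. The rounding repeatedly repairs the low-rank part of a cut and loses only a constant factor of balance in total.

Section 2 develops this framework. Section 3 presents the iteration and proves (1.3). Section 4 gives two examples concerning **DSI**. The proof of Lemma 2.2 is in the Appendix.

## 2. A General Framework for Seeking Descent Cuts

We define the relaxation in Section 2.1, round it in Section 2.2, and derive approximation ratios in Section 2.3. Let $\pi_i=d_i/\mathrm{Vol}(V)$ and $L_\ell=2^{4^\ell}$, so that $\sqrt{\log L_\ell}=2^\ell$.

### 2.1. A Ranked Semidefinite Relaxation

For a symmetric matrix $Z$, write
$$p_i=Z_{ii},\qquad D_{ij}=Z_{ii}-Z_{ij},\qquad \rho(i,j)=D_{ij}+D_{ji}.$$
The parameters of the relaxation are $\delta\in(0,\frac12]$, $F>0$, an integer $m\ge0$, and a set $W$ with $\pi(W)\ge\frac14$. Its variables are $Z$ and nonnegative numbers $\xi_e^\ell$ $(0\le\ell\le m)$ and $y_i^\ell$ $(0\le\ell<m)$. We minimize
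$$\Phi=\sum_{\ell=0}^m2^\ell\sum_{e\in A}w_e\xi_e^\ell$$
subject to the following constraints, for all vertices, arcs and indices $\ell$:
$$Z\succeq0,\qquad 0\le Z_{ij}\le Z_{ii},\qquad \rho\text{ obeys the triangle inequality},\tag{2.1}$$
$$\sum_i\pi_ip_i=1,\qquad \sum_j\pi_jZ_{ij}\le\delta\big(p_i+\tfrac1{10}\big),\tag{2.2}$$
$$\sum_{i\in W}p_i\le\frac{3L_m}\delta,\qquad \sum_ew_eD_e\le\frac{3F}\delta,\qquad \sum_iy_i^\ell\le\frac{3L_\ell}\delta,\tag{2.3}$$
$$D_e\le\xi_e^0+\dots+\xi_e^m,\tag{2.4}$$
$$\xi_e^0+\dots+\xi_e^\ell\le y_i^\ell+y_j^\ell\quad\text{if }e=i\to j,\ \ell<m,\ \lambda_e<\frac F{2L_\ell}.\tag{2.5}$$

**Lemma 2.1.** *Suppose that $\delta/2<\pi(T)\le\delta$, $F/2\le\mathrm{cut}^+(T)\le F$ and $|T\cap W|\le h$, where $h\ge2$. Let $m$ be the least index with $h\le L_m$. Then some feasible point has $\Phi\le2\kappa_h(T)\varphi^+(T)\mathrm{Vol}(V)$.*

*Proof.* Take $\sigma$ optimal in (1.2) and set $Z=\mathbf 1_T\mathbf 1_T^{\top}/\pi(T)$. Let $y_i^\ell=1/\pi(T)$ when $\sigma(i)\le L_\ell$. For $e\in\partial^+T$, let $\ell_e$ be the least $\ell$ with $\min\{h,\mathrm{rk}(e)\}\le L_\ell$, and set $\xi_e^{\ell_e}=1/\pi(T)$. All other variables are zero.

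Constraints (2.1)–(2.4) are immediate. If the left side of (2.5) is nonzero, then $\mathrm{rk}(e)\le L_\ell<\mathrm{cut}^+(T)/\lambda_e$. An endpoint of $e$ therefore has $\sigma\le L_\ell$, and (2.5) holds.

Finally, $2^{\ell_e}\le2\sqrt{\log\min\{h,1+\mathrm{rk}(e)\}}$ by the minimality of $\ell_e$. Summing over $\partial^+T$ gives the bound. ∎

### 2.2. Multilevel Rounding

Fix a feasible point, and let $B(c,s)$ denote the closed $\rho$-ball of radius $s$ about $c$. By (2.1),
$$|p_i-p_j|\le\rho(i,j),\qquad p_i-p_j\le D_{ij},\qquad \rho(i,j)+p_i-p_j=2D_{ij}.\tag{2.6}$$
Write $Z_{ij}=\langle z_i,z_j\rangle$, so that $\rho(i,j)=\|z_i-z_j\|^2$. Let $g$ be a standard Gaussian vector and put $\gamma_c=\langle g,z_c\rangle$.

**Lemma 2.2.** *Let $P\subseteq V$ carry fixed nonnegative weights $\nu$. Let $\Delta>0$, and let $M\ge1$ be an integer with $|P\cap B(c,M\Delta)|\le e^{M^2/2}$ for all $c\in P$. Given $g$, one can in polynomial time discard points of expected total weight at most $2\sqrt{M\Delta}\,\nu(P)$, so that any two remaining points with $\gamma_c\ge1$ and $\gamma_{c'}\le-1$ satisfy $\rho(c,c')>\Delta$.*

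**Theorem 2.3.** *There is an absolute constant $C_0$ such that, from any feasible point, one can compute in expected polynomial time a set $\emptyset\ne U\subsetneq V$ with $\varphi^+(U)\le C_0\Phi/\mathrm{Vol}(V)$.*

*Proof.* **Step 1: reduction to nearly constant $p$.** Let $\bar p$ be a $\pi$-median of $p$ and put $q_i=p_i-\bar p$. By (2.4) and (2.6),
$$\int\mathrm{cut}^+(\{p>s\})\,ds=\sum_{i\to j}w_{ij}(p_i-p_j)_+\le\Phi,\qquad \int b(\{p>s\})\,ds=\mathrm{Vol}(V)\sum_i\pi_i|q_i|.$$
If $\sum_i\pi_i|q_i|\ge\frac1{400}$, some level set of $p$ has $\varphi^+\le400\Phi/\mathrm{Vol}(V)$, and we are done.

Assume otherwise. Then $|\bar p-1|<\frac1{400}$. Call $c$ *eligible* if $|q_c|\le\frac1{20}$. Eligible vertices have $p_c\in[0.9,1.1]$, and the other vertices have total measure at most $\frac1{20}$.

Every $j\in B(c,\frac15)$ has $Z_{cj}\ge p_c-\frac15$. Hence (2.2) gives
$$\pi\big(B(c,\tfrac15)\big)\le\delta\,\frac{p_c+0.1}{p_c-0.2}\le\frac{3\delta}2\le\frac34\qquad\text{for eligible }c.\tag{2.7}$$

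**Step 2: centers.** Let $\eta\le\frac1{100}$ be a positive absolute constant, to be fixed in Step 7. Put
$$\eta_\ell=2^{-\ell}\eta,\qquad \varepsilon_\ell=\frac{\delta\eta^2}{4^\ell L_\ell},\qquad M_0=\big\lceil\sqrt{6\ln(1/\eta)}\,\big\rceil,\qquad \beta=6\eta M_0.$$
Since $\beta\to0$ as $\eta\to0$, we may require $\beta\le\frac1{10}$.

For each $\ell\le m$, build a set $P_\ell$ greedily. Add an eligible vertex $c$ whenever the part of $B(c,2\eta_\ell)$ not covered by the previously chosen balls has measure at least $\varepsilon_\ell$. At termination,
$$\pi\{i\in B(c,2\eta_\ell):\rho(i,P_\ell)>2\eta_\ell\}<\varepsilon_\ell\qquad\text{for eligible }c.\tag{2.8}$$
Distances to the empty set are $+\infty$. The newly covered parts are disjoint, so (2.7) gives, for $c\in P_\ell$,
$$|P_\ell\cap B(c,\tfrac1{10})|\le\frac{3\delta}{2\varepsilon_\ell}\le\eta^{-3\cdot4^\ell}\le e^{(2^\ell M_0)^2/2}.\tag{2.9}$$

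Draw $u_\ell$ uniformly from $(0,\eta_\ell)$ for each $\ell\le m$, and draw a standard normal $\gamma_*$. These variables and $g$ are mutually independent.

Let $a(i)$ be the least $\ell$ with $\rho(i,P_\ell)<2\eta_\ell+u_\ell$. The *center* $c(i)$ is the point of $P_{a(i)}$ nearest to $i$, with ties broken by a fixed rule. If no such $\ell$ exists, call $i$ *free* and set $a(i)=m+1$.

By (2.3), $W$ has at most $4L_m/\delta$ eligible vertices. By (2.8), each free one has measure below $\varepsilon_m$. Thus, for every outcome,
$$\pi\{i:i\text{ is not free}\}\ge\tfrac14-\tfrac1{20}-4\eta^2\ge\tfrac18.\tag{2.10}$$

Give $c\in P_\ell$ the weight
$$\nu_\ell(c)=\mathbb E\,\pi\{i:a(i)=\ell,\ c(i)=c\}.$$
These weights are deterministic and sum to at most one. They are easy to compute, because $\Pr[a(i)=\ell]$ is a product of probabilities of intervals.

By (2.9), Lemma 2.2 applies to $(P_\ell,\nu_\ell)$ with $\Delta=6\eta_\ell$ and $M=2^\ell M_0$, for which $M\Delta=\beta$. Use the same $g$ for all $\ell$. Let $P_\ell^+$ consist of the remaining points with $\gamma_c\ge1$. These sets are independent of $u_0,\dots,u_m$.

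**Step 3: the cut.** Define the *level* $\ell(e)$ of an arc as the least $\ell$ with $\xi_e^0+\dots+\xi_e^\ell\ge D_e/2$. Then $\sum_{\ell\ge\ell(e)}\xi_e^\ell\ge D_e/2$, so
$$\sum_ew_e2^{\ell(e)}D_e\le2\Phi.\tag{2.11}$$

Let $U_{m+1}=V$ if $\gamma_*\ge0$ and $U_{m+1}=\emptyset$ otherwise. Let $K_m=\emptyset$. For $\ell=m,\dots,0$, define
$$\begin{aligned}
X_\ell^1&=\big\{i:\ q_i+\min\{\rho(i,P_\ell)-2\eta_\ell,\ \rho(i,K_\ell)-\eta_\ell\}\ge u_\ell\big\},\\
X_\ell^2&=\big\{i:\ q_i-\rho(i,P_\ell^+)+2\eta_\ell>-u_\ell\big\},\\
X_\ell^3&=\{i:\ q_i\ge u_\ell\},\\
U_\ell&=(U_{\ell+1}\cap X_\ell^1)\cup X_\ell^2\cup X_\ell^3.
\end{aligned}$$
The output is $U=U_0$. Put $E_\ell=\partial^+X_\ell^1\cup\partial^+X_\ell^2\cup\partial^+X_\ell^3$. For $\ell<m$, Step 4 constructs $K_\ell$ from $g,u_{\ell+1},\dots,u_m$ so that
$$\text{every }e\in E_{\ell+1}\text{ with }\ell(e)\le\ell\text{ has an endpoint within distance }\eta_\ell\text{ of }K_\ell.\tag{2.12}$$

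Each of the three sets is a superlevel set, at height $\pm u_\ell$, of a function $\psi$ independent of $u_\ell$. Either $\psi$ is identically infinite and the set has no boundary, or $\psi-q$ is 1-Lipschitz for $\rho$. In the second case (2.6) gives $\psi_i-\psi_j\le2D_{ij}$. Hence
$$\Pr[e\in\partial^+X]\le2D_e/\eta_\ell\qquad\text{for }X\in\{X_\ell^1,X_\ell^2,X_\ell^3\}.\tag{2.13}$$

**Step 4: the sets $K_\ell$.** Let $X$ be one of the three sets of stage $\ell+1$, with finite function $\psi$ and height $t$. Consider the arcs $e=i\to j\in\partial^+X$ with $\ell(e)\le\ell$. They are of two types.

First suppose $\lambda_e<F/(2L_\ell)$. By (2.5), $\psi_i-\psi_j\le2D_e\le4(y_i^\ell+y_j^\ell)$, while $\psi_j\le t\le\psi_i$. Thus $e$ has an endpoint in
$$K'=\{v:|\psi_v-t|\le4y_v^\ell\},\qquad\text{and}\qquad \mathbb E|K'|\le\sum_v\frac{8y_v^\ell}{\eta_{\ell+1}}\le\frac{48L_\ell}{\delta\eta_\ell}.$$

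For the arcs with $\lambda_e\ge F/(2L_\ell)$, take a maximal set $K''$ of their tails with pairwise distances above $\eta_\ell$. Every such tail is within $\eta_\ell$ of $K''$. For $i\in K''$ and $0<s<\eta_\ell/2$, the set $X\cap B(i,s)$ separates $i$ from the head of its arc. Therefore
$$\frac F{2L_\ell}\le f(\partial^+B(i,s))+f\{e\in\partial^+X:\text{the tail of }e\text{ lies in }B(i,\eta_\ell/2)\}.$$
Average over $s$ and sum over $i\in K''$. The balls $B(i,\eta_\ell/2)$ are disjoint, so
$$|K''|\,\frac F{2L_\ell}\le\frac2{\eta_\ell}\sum_{i\to j}f_{ij}\rho(i,j)+\mathrm{cut}^+(X).$$
Since $f$ is a circulation, (2.6) and (2.3) give $\sum f_{ij}\rho(i,j)=2\sum f_{ij}D_{ij}\le6F/\delta$. By (2.13) and (2.3), $\mathbb E\,\mathrm{cut}^+(X)\le12F/(\delta\eta_\ell)$. Hence $\mathbb E|K''|\le48L_\ell/(\delta\eta_\ell)$.

Let $K_\ell$ be the union of $K'$ and $K''$ over the three sets $X$. Then (2.12) holds, and
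$$\mathbb E|K_\ell|\le\frac{288L_\ell}{\delta\eta_\ell}.\tag{2.14}$$

**Step 5: the weight of the cut.** Let $e=i\to j\in\partial^+U_\ell\setminus E_\ell$. Since $j\notin X_\ell^2\cup X_\ell^3$, the same holds for $i$. Thus $i\in U_{\ell+1}\cap X_\ell^1$, which forces $j\in X_\ell^1$ and $j\notin U_{\ell+1}$. So $e\in\partial^+U_{\ell+1}$, and both endpoints lie in $X_\ell^1\setminus X_\ell^3$. No vertex of $X_\ell^1\setminus X_\ell^3$ is within distance $\eta_\ell$ of $K_\ell$.

By (2.12) and downward induction from $\partial^+U_{m+1}=\emptyset$, every arc of $\partial^+U_\ell$ with level at most $\ell$ lies in $E_\ell$. It follows that every $e\in\partial^+U_0$ lies in $E_0\cup\dots\cup E_{\ell(e)}$. By (2.13) and (2.11),
$$\mathbb E\,\mathrm{cut}^+(U)\le\sum_ew_e\sum_{\ell\le\ell(e)}\frac{6D_e}{\eta_\ell}\le\frac{24\Phi}\eta.\tag{2.15}$$

**Step 6: the side of a vertex.** Let $V^+=\{q\ge0\}$ and $V^-=\{q\le0\}$. Each has measure at least $\frac12$. Put $\hat\gamma_i=\gamma_{c(i)}$, or $\hat\gamma_i=\gamma_*$ if $i$ is free, and let
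$$Y^+=\{i\in V^+:\hat\gamma_i\ge1\},\qquad Y^-=\{i\in V^-:\hat\gamma_i\le-1\}.$$
Call $i$ *bad* in either of two cases:

1. Its center was discarded from $P_{a(i)}$.
2. It lies in $V^+$, and $q_i+\rho(i,K_\ell)<\eta_\ell+u_\ell$ for some $\ell<a(i)$.

Discarding depends only on $g$, while the centers depend only on the $u_\ell$. By the choice of $\nu_\ell$, the first kind has expected measure at most $2\sqrt\beta$.

A vertex of the second kind has $\rho(i,P_\ell)>2\eta_\ell$ and lies in $B(c,2\eta_\ell)$ for some $c\in K_\ell$ with $|q_c|\le q_i+\rho(i,c)<2\eta$. This $c$ is eligible. By (2.8) and (2.14),
$$\mathbb E\,\pi(\text{bad})\le2\sqrt\beta+\sum_\ell\varepsilon_\ell\,\mathbb E|K_\ell|\le2\sqrt\beta+576\eta.\tag{2.16}$$

Let $i\in Y^+$ not be bad. Then $i\in U_{a(i)}$: either $i$ is free and $U_{m+1}=V$, or $c(i)\in P_{a(i)}^+$ and $i\in X_{a(i)}^2$. Also $i\in X_\ell^1$ for all $\ell<a(i)$. Hence $i\in U$.

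Let $j\in Y^-$ not be bad. If $j$ is free, then $U_{m+1}=\emptyset$. Otherwise, at $\ell=a(j)$ we have $j\notin X_\ell^1\cup X_\ell^3$. Moreover $\rho(j,P_\ell^+)>6\eta_\ell-3\eta_\ell$, so $j\notin X_\ell^2$. In both cases $j\notin U_{a(j)}$. For $\ell<a(j)$ we have $\rho(j,P_\ell^+)\ge2\eta_\ell+u_\ell$, so $j\notin X_\ell^2\cup X_\ell^3$. Hence $j\notin U$.

We conclude that
$$\min\{\pi(U),\pi(\bar U)\}\ge\pi(Y^+)\pi(Y^-)-\pi(\text{bad}).\tag{2.17}$$

**Step 7: balance.** Condition on $u_0,\dots,u_m$. Define a pseudometric by $\zeta(i,j)=\min\{1,10\rho(c(i),c(j))\}$ if neither vertex is free, $\zeta(i,j)=1$ if exactly one is free, and $\zeta(i,j)=0$ if both are.

Every $i$ satisfies $\sum_j\pi_j\zeta(i,j)\ge\frac18$. For free $i$ this is (2.10). For other $i$ it follows from (2.7), because $\zeta(i,j)<1$ implies $j\in B(c(i),\frac15)$.

Let $\Gamma=\sum_{i\in V^+,\,j\in V^-}\pi_i\pi_j\zeta(i,j)$. Averaging the triangle inequality over a point of $V^-$ bounds the corresponding sum over $V^+\times V^+$ by $4\Gamma$. Thus $5\Gamma\ge\frac1{16}$, and the pairs in $V^+\times V^-$ with $\zeta\ge\frac1{160}$ have measure at least $\frac1{160}$.

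For such a pair, $\hat\gamma_i$ and $\hat\gamma_j$ have variances in $[0.9,1.1]$. They are independent if one vertex is free. Otherwise, with centers $c$ and $c'$, their squared correlation is
$$\Big(1-\frac{D_{cc'}}{p_c}\Big)\Big(1-\frac{D_{c'c}}{p_{c'}}\Big)\le1-\frac1{3520}.$$
The covariance matrix therefore lies in a fixed compact set of positive definite matrices. So $\Pr[\hat\gamma_i\ge1,\ \hat\gamma_j\le-1]$ is bounded below by a positive absolute constant. It follows that $\mathbb E[\pi(Y^+)\pi(Y^-)]\ge c_1$ for an absolute $c_1>0$ that does not depend on $\eta$.

Fix $\eta$ so that $2\sqrt\beta+576\eta\le c_1/2$. By (2.16) and (2.17), $\min\{\pi(U),\pi(\bar U)\}$ has mean at least $c_1/2$. It never exceeds $\frac12$, so it is at least $c_1/4$ with probability at least $c_1/2$.

By (2.15), $\mathrm{cut}^+(U)>96\Phi/(c_1\eta)$ has probability at most $c_1/4$. Hence, with probability at least $c_1/4$,
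$$\varphi^+(U)\le\frac{384}{c_1^2\eta}\cdot\frac{\Phi}{\mathrm{Vol}(V)}.$$
This inequality can be tested, so we repeat the construction until it holds. ∎

**Remark 2.4.** As usual, the rounding is described with real arithmetic and exact sampling. The relaxation need not be solved exactly. The point of Lemma 2.1 leaves slack in the inequalities of (2.2) and (2.3). Mixing its matrix with a small multiple of $(I+\mathbf 1\mathbf 1^\top)/2$ and slightly raising $\xi$ and $y$ gives a relative interior point, with slack at least $2^{-\mathrm{poly}}$ in the input size. The ellipsoid method therefore finds, in polynomial time, a feasible point with at most twice the value stated in Lemma 2.1.

**Corollary 2.5.** *Let $C_1=4C_0$. Given $W$ with $\pi(W)\ge\frac14$, one can compute in expected polynomial time a set $U_W$ such that*
$$\varphi_D(U_W)\le C_1\kappa_h(T)\varphi^+(T)$$
*whenever $2\le h\le n$ and some $T'\in\{T,\bar T\}$ has $0<\pi(T')\le\frac12$ and $|T'\cap W|\le h$.*

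*Proof.* Try all powers of two $\delta\in[\min_i\pi_i,\frac12]$ and $F\in[\min_ew_e,\mathrm{Vol}(V)]$, and all $m$ up to the first with $L_m\ge n$. Do this for $G$ and for its reverse. Round every feasible point obtained, and keep the set of least $\varphi_D$.

If $T'=T$, apply Lemma 2.1 and Theorem 2.3. If $T'=\bar T$, apply them in the reversed digraph with the reversed circulation. There, the arcs leaving $\bar T$ have the same weights and ranks as those of $\partial^+T$. ∎

### 2.3. Applications

Let $T$ attain $\varphi^+(T)=\varphi_D(G)$. Corollary 2.5 with $h=n$ gives the approximation ratio $C_1\kappa_n(T)$, which we now estimate.

**Directed conductance.** Assign each arc of $\partial^+T$ to one of its endpoints, in any way. Let $\omega_1\ge\omega_2\ge\cdots$ be the fractions of $\mathrm{cut}^+(T)$ received by the vertices, and let $H=\sum_j\omega_j\log(1/\omega_j)$. Order the vertices accordingly. Since $\omega_j\le1/j$, Jensen's inequality gives
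$$\kappa_n(T)\le\sum_j\omega_j\sqrt{\log(1+j)}\le\sqrt{1+H}.\tag{2.18}$$
The entropy is at most the logarithm of the number of vertices used. It can be much smaller. If $\omega_j=O(j^{-1-\alpha})$ for a fixed $\alpha>0$, the ratio is $O(1)$, even when the cut has $\Theta(n^2)$ arcs.

**Undirected conductance.** Suppose $G$ is Eulerian, for instance an undirected graph with each edge oriented both ways. Take $f=w$ and let $\lambda$ be the minimum cut value. Then $\lambda_e\ge\lambda$, so
$$\kappa_n(T)\le\sqrt{\log\big(1+\mathrm{cut}^+(T)/\lambda\big)}.\tag{2.19}$$
This bound can be constant even for an unweighted cut spread evenly over many vertices.

**Other vertex weights.** This section never uses that the $d_i$ are degrees. Corollary 2.5, (2.18) and (2.19) hold for arbitrary positive vertex weights. In particular, they apply to the sparsest cut problems of [2, 3, 5].

## 3. An Iterative Algorithm

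Following [1], define the convex, positively homogeneous function
$$Q_t(x)=\frac{I^+(x)+J(x)+2tN(x)}{\mathrm{Vol}(V)},\qquad t\ge0.$$
**DSI** takes a subgradient at the current point. We take it at the best member of a list of trial sets, specified in Section 3.1.

**Algorithm 3.1 (graded DSI).** Start from any nonconstant $x^1\in\{-1,1\}^n$, with $r^1=r(x^1)$. For $k=1,2,\dots$:

1. Form the trial sets at $x^k$. If none has $\varphi_D<r^k$, return $x^*=x^k$.
2. Let $\hat x$ be the $\pm1$ vector of the best trial set, and choose any $s^k\in\partial Q_{r(\hat x)}(\hat x)$.
3. Solve $\min_{\|x\|_\infty=1}\{\|x\|_\infty-\langle x,s^k\rangle\}$ by setting $x_i^{k+1}=\operatorname{sign}(s_i^k)$ if $s_i^k\ne0$, and $x_i^{k+1}=\hat x_i$ otherwise.
4. Set $r^{k+1}=r(x^{k+1})$.

**Theorem 3.1.** *Every iterate is binary and nonconstant, and $r^{k+1}\le r(\hat x)<r^k$.*

*Proof.* Put $t=r(\hat x)$. By convexity and homogeneity, $\langle\hat x,s^k\rangle=Q_t(\hat x)=1$ and $Q_t(x)\ge\langle x,s^k\rangle$ for all $x$. In particular, $\|s^k\|_1\ge1$.

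If $\|s^k\|_1=1$, then $\hat x_is_i^k\ge0$ for all $i$, so $x^{k+1}=\hat x$. Otherwise $Q_t(x^{k+1})\ge\|s^k\|_1>1$. Since $Q_t(\pm\mathbf 1)=1$, the vector $x^{k+1}$ is nonconstant, and (1.1) gives $r(x^{k+1})<t$. ∎

### 3.1. Subgradient Selection

Let $S$ be a side of $x^k$ with $\pi(S)\le\frac12$, and put
$$v(U)=\mathrm{Vol}(U\cap S)-\frac{\mathrm{Vol}(S)}{\mathrm{Vol}(\bar S)}\,\mathrm{Vol}(U\setminus S).$$
Let $V_0$ be a set of least cardinality with $\pi(V_0)\ge\frac14$, found by sorting the degrees. The trial sets are the following, omitting $\emptyset$ and $V$:

- **(T1)** the sets $S\triangle\{i\}$ for $i\in V$;
- **(T2)** for each sign, a minimizer of $\mathrm{cut}^+(U)\pm r^kv(U)$ over $U\subseteq V$;
- **(T3)** the sets $U_W$ of Corollary 2.5, for each $W\in\{S,\bar S,V_0\}$ with $\pi(W)\ge\frac14$.

Each problem in (T2) is a minimum $s$–$t$ cut problem, as in [13]. One iteration therefore takes expected polynomial time.

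### 3.2. Graded Local Convergence

**Theorem 3.2 (graded local convergence).** *Algorithm 3.1 stops after finitely many iterations, and after at most $\mathrm{Vol}(V)^2$ iterations if the weights are integers. Its output satisfies (1.3) for every other bipartition $(T,\bar T)$, with an absolute constant $C$. In particular:*

1. *$x^*\in C_r$.*
2. *$r(x^*)\le(1+C\sqrt{\log h})\,r(x)$ for every $h\ge1$ and every nonconstant binary $x$ that differs from $x^*$ in at most $h$ coordinates.*
3. *$r(x^*)\le(1+C)\sqrt{1+H}\,\varphi_D(G)$, with $H$ as in (2.18).*

*Proof.* By Theorem 3.1, the values $r^k$ strictly decrease, so no cut is visited twice. For integer weights, each $r^k$ is a quotient of two positive integers not exceeding $\mathrm{Vol}(V)$. This proves the claims on termination.

Let $S$ be the side of $x^*$ used in the last iteration, and let $t=r(x^*)$. Every trial set of that iteration has $\varphi_D\ge t$. We prove (1.3) with $C=\max\{4,2C_1\}$.

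*Case 1: $h=1$.* Either $T$ or $\bar T$ occurs in (T1). Hence $t\le\varphi_D(T)\le\varphi^+(T)$.

*Case 2: $h\ge2$ and $\theta\le\frac12$.* Since $v(\bar U)=-v(U)$ and $|v(U)|\le\mathrm{Vol}(U)$, we have $|v(U)|\le b(U)$. A negative minimum in (T2) would therefore give a trial set with $\varphi^+<t$. Thus
$$\mathrm{cut}^+(T)\ge t\,|v(T)|.$$
One of $T,\bar T$ differs from $S$ by a set of volume $\theta b(S)$. Since $v(S)=\mathrm{Vol}(S)=b(S)$, it follows that $|v(T)|\ge(1-\theta)b(S)$ and $b(T)\le(1+\theta)b(S)$. Hence
$$t\le\frac{1+\theta}{1-\theta}\,\varphi^+(T)\le(1+4\theta)\varphi^+(T).$$
This suffices because $\kappa_h(T)\ge1$.

*Case 3: $h\ge2$ and $\theta>\frac12$.* Choose $T'\in\{T,\bar T\}$ with $\pi(T')\le\frac12$. Some $W$ used in (T3) satisfies $|T'\cap W|\le h$:

- If $|T'\triangle S|=h$, take $W=\bar S$.
- If $|\overline{T'}\triangle S|=h$ and $\pi(S)\ge\frac14$, take $W=S$.
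- If $|\overline{T'}\triangle S|=h$ and $\pi(S)<\frac14$, then $\overline{T'}\setminus S$ has at most $h$ vertices and measure above $\frac14$. So $|V_0|\le h$, and we take $W=V_0$.

Corollary 2.5 now gives
$$t\le C_1\kappa_h(T)\varphi^+(T)\le2C_1\theta\,\kappa_h(T)\varphi^+(T).$$

This proves (1.3). Statements 1 and 2 follow by applying it to both orientations of a cut and using $\kappa_h\le\sqrt{\log h}$. Statement 3 follows from $\kappa_h\le\kappa_n$ and (2.18). ∎

**Remark 3.3.** The iteration bound is polynomial for unweighted digraphs and pseudopolynomial for integer weights. For arbitrary weights, fix $\epsilon>0$ and replace $r^k$ by $r^k/(1+\epsilon)$ in the stopping test and in (T2). All conductances lie in $[\min_ew_e/\mathrm{Vol}(V),1]$, so there are at most $1+\log_{1+\epsilon}(\mathrm{Vol}(V)/\min_ew_e)$ iterations. The same proof gives (1.3) with $r(x^*)/(1+\epsilon)$ on the left. In the exact version, the global ratio $C_1\kappa_n(T)$ already holds after the first iteration.

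## 4. Two Examples

In both examples, $0<\epsilon\le1$.

**Example 4.1 (DSI can stop outside $C_r$).** Orient the path $1,2,3,4,5$ in both directions. Give every arc weight 3, except that $w_{23}=2$ and $w_{43}=\epsilon$. Let $x$ be the vector of $\{1,2\}$, so that $t=r(x)=\frac2{17}$.

The linear function $J_0(x)=\sum w_{ij}(x_i-x_j)$ is negative at $x$. Near $x$, the function $Q_t$ therefore agrees with the convex function
$$\tilde Q=(I^+-J_0+2tN)/\mathrm{Vol}(V).$$
If $x'$ is the vector of a set $U$, then $\mathrm{Vol}(V)(1-\tilde Q(x'))=4(\mathrm{cut}^+(U)-t\,b(U))$.

Let $x'$ arise from $x$ by changing the sign of coordinate $i$. In all five cases, $\mathrm{cut}^+(U)\ge3$ and $b(U)\le21$, so $\tilde Q(x')<1$. Every $s\in\partial Q_t(x)=\partial\tilde Q(x)$ thus satisfies
$$1-2x_is_i=\langle x',s\rangle<1\qquad\text{for all }i.$$
Hence $\|s\|_1=1$, and the subproblem of **DSI** is solved only by a positive multiple of $x$. So **DSI** started at $x$ stops there.

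However, $\varphi_D(\{1,2,3\})=\epsilon/(15+\epsilon)<t$. The proof of [1, Theorem 3.5] does not cover sign changes that reverse the sign of $J_0$. The trial sets (T1) close this gap.

**Example 4.2 (membership in $C_r$ gives no bound at distance two).** Orient the path $1,\dots,6$ in both directions, with successive symmetric weights $3,1,3,\epsilon,3$. The set $\{1,2\}$ has conductance $\frac1{14}$. Every single move gives conductance at least $\frac3{22}$, so its vector lies in $C_r$. Yet $\{1,2,3,4\}$ has conductance $\epsilon/(12+2\epsilon)$, which tends to zero with $\epsilon$.

## 5. Conclusion and Outlook

Taking the subgradient at a trial cut extends the single-vertex guarantee of **DSI** to a comparison with every cut. The loss is governed by the distance to the competing cut and by the average rank cost of its arcs.

The result has three limitations. When $\kappa_n$ is of order $\sqrt{\log n}$, the global ratio only matches [2]. In general it is incomparable with the Cheeger-type bound of [4]. Finally, the constants are large and each iteration solves semidefinite programs, so we make no claim about practical speed.

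For general vertex weights, some unbounded factor is needed unless $\mathrm{NP}\subseteq\mathrm{BPP}$, according to the recent hardness result [14]. It remains open whether an analogue of (1.3) holds for general submodular transformations.

## Appendix A. Proof of Lemma 2.2

We use two standard facts [15]. An $L$-Lipschitz function of $g$ has variance at most $L^2$. The maximum of $N$ centered Gaussians with variances at most $L^2$ has mean at most $L\sqrt{2\ln N}$.

Call an unordered pair in $P$ a *conflict* if its points are within distance $\Delta$, one has $\gamma\le-1$, and the other has $\gamma\ge1$. Build a fractional matching with vertex capacities $\nu$ as follows. Scan the conflicts in a fixed order, and raise the value of each until an endpoint is saturated. Discard all saturated points.

No conflict remains. The discarded weight is at most $2\mu$, where $\mu$ is the total value of the matching.

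Let $\alpha_c^+$ be the load of $c$ if $\gamma_c\ge1$, and zero otherwise. Define $\alpha_c^-$ in the same way for $\gamma_c\le-1$. Replacing $g$ by $-g$ preserves the matching and exchanges these loads. Hence $\mathbb E(\alpha_c^+-\alpha_c^-)=0$.

For $\tau=0,\dots,M$, put
$$\Lambda_c^\tau=\max\{\gamma_{c'}-\gamma_c:\ c'\in P\cap B(c,\tau\Delta)\}.$$
This quantity is nondecreasing in $\tau$, vanishes at $\tau=0$, and is $\sqrt{\tau\Delta}$-Lipschitz in $g$.

For a conflict with $\gamma_c\le-1$ and $\gamma_{c'}\ge1$, the triangle inequality gives $\Lambda_c^{\tau+1}\ge\Lambda_{c'}^\tau+2$. Summing with the matching values as weights,
$$\sum_c\nu(c)(\Lambda_c^{\tau+1}-\Lambda_c^\tau)\ge\sum_c\alpha_c^-(\Lambda_c^{\tau+1}-\Lambda_c^\tau)\ge2\mu+\sum_c(\alpha_c^+-\alpha_c^-)\Lambda_c^\tau.$$
The factor $\alpha_c^+-\alpha_c^-$ is centered and bounded by $\nu(c)$ in absolute value. By the Cauchy–Schwarz inequality and the variance bound,
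$$\big|\mathbb E[(\alpha_c^+-\alpha_c^-)\Lambda_c^\tau]\big|\le\nu(c)\sqrt{M\Delta}.$$
The hypothesis on ball sizes gives $\mathbb E\Lambda_c^M\le M\sqrt{M\Delta}$. Taking expectations and summing over $\tau<M$ yields
$$2M\,\mathbb E\mu\le2M\sqrt{M\Delta}\,\nu(P).$$
The expected discarded weight is therefore at most $2\sqrt{M\Delta}\,\nu(P)$. ∎
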